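# Exact convergence rates of the averaged alternating modified reflections method for the nearest positive semidefinite Toeplitz matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the averaged alternating modified reflections (AAMR) method, with fixed parameters, projects a real symmetric $N\times N$ matrix onto the positive semidefinite Toeplitz matrices. Dykstra's algorithm is included. Each input has an index $m\in\{0,\dots,N-1\}$, read off from the solution and the zeros of a trigonometric polynomial. If $m=0$, convergence is linear. If $m\ge1$, the error is $O(n^{-1/2-1/(4m-2)})$ and the feasibility residual is $O(n^{-1-1/(4m-2)})$, and both orders are exact on a nonempty open set of starting points. The worst case over bounded inputs and starting points is that of $m=N-1$. For $N\ge3$, we also show that the worst-case termination time of the variant with a cone shifted by $\gamma$ has order between $\gamma^{-1+1/(4N-9)}$ and $\gamma^{-1+1/(4N-5)}$.

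**Keywords:** averaged alternating modified reflections method, Dykstra's algorithm, Toeplitz matrix, error bound, lower bound, finite termination

**MSC2020:** 47J25, 90C22, 90C25, 15B05

## 1 Introduction

Let $N\ge2$, and let $\mathcal S^N$ be the space of real symmetric $N\times N$ matrices with the Frobenius norm. Write $A=\mathcal S^N_+$ for the positive semidefinite cone and $B$ for the subspace of Toeplitz matrices. Given $q\in\mathcal S^N$, we seek the solution $p$ of

$$\text{minimize}\quad\|u-q\|\quad\text{subject to}\quad u\in A\cap B.\tag{1}$$

This is the problem of fitting a stationary covariance matrix, a classical application of projection methods [9, 15]. The identity matrix $I_N$ lies in $B\cap\operatorname{int}A$, so the usual constraint qualifications hold.

The AAMR method of Aragón Artacho and Campoy [1] solves (1) by the iteration

$$x_{n+1}=T_{A-q,B-q,\alpha,\beta}(x_n),\qquad y_n=P_A(x_n+q),\tag{2}$$

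where $P_C$ is the metric projection onto $C$ and

$$T_{C,C',\alpha,\beta}=(1-\alpha)I+\alpha(2\beta P_{C'}-I)(2\beta P_C-I).$$

Throughout, $\alpha\in(0,1]$ and $\beta\in(0,1)$ are fixed. The choice $\alpha=1$, $\beta=1/2$, $x_0=0$ gives Dykstra's algorithm.

For general closed convex sets satisfying a constraint qualification, and $\alpha<1$, Matsushita [10] proved that the residual

$$r(x_n)=\|y_n-P_B(y_n)\|$$

is $o(n^{-1/2})$. Under an interior point condition, he also proved that shifting a cone into its own interior yields finite termination. Patterned covariance problems are the first matrix application he lists. We ask how far these two results can be improved on problem (1).

Several related results are known. The sequence $\{y_n\}$ converges strongly [1], and its optimal linear rate for two subspaces was found in [2]. Davis and Yin [5] obtained $o(1/n)$ residuals for the related Douglas–Rachford method under smoothness and a step size restriction. Wang and Pong [16] proved linear convergence of Dykstra's algorithm for a class of sets that includes $A$ and $B$, under a genericity assumption on $q$.

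For degenerate inputs, the available tool is Sturm's error bound [14]. It gives the rate $O(n^{-1/(2^{d+1}-2)})$ for alternating projections between $A$ and an affine space, where $d\le N-1$ is the singularity degree [6]. The work closest to ours is that of Ochiai, Sekiguchi and Waki [11], who proved this rate tight for $N=3$ and a one-point intersection.

We obtain three groups of results. The first is a sharp error bound for the Lagrange multipliers of (1). Its Hölder exponent is $1/(2m)$, where $m=m(q)\le N-1$ is an index defined in Section 2; when $m=0$ the exponent is $1$.

The second is the exact rate for every input. The sequence $\{y_n\}$ converges linearly from every starting point if and only if $m=0$. If $m\ge1$, then

$$\|y_n-p\|\asymp n^{-\frac12-\frac1{4m-2}},\qquad r(x_n)\asymp n^{-1-\frac1{4m-2}}.$$

Here the upper bounds hold for every starting point. The lower bounds hold on a set of starting points that has density one at each relative interior point of the fixed point set. Uniformly over the data, we prove

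$$\sup_{\|q\|,\|x_0\|\le1}\|y_n-p\|\asymp n^{-\frac12-\frac1{4N-6}},\qquad\sup_{\|q\|,\|x_0\|\le1}r(x_n)\asymp n^{-1-\frac1{4N-6}}.\tag{3}$$

Thus, on problem (1), the exponent $1/2$ in [10] can be raised to $1+1/(4N-6)$ and no further. In particular, no exponent greater than $1$ is valid for all $N$.

The third is a pair of upper and lower bounds for the termination time of the shifted scheme. The exponent in the lower bound for size $N+1$ equals the exponent in the upper bound for size $N$.

Section 2 introduces the index and a Lyapunov function. Section 3 proves the error bounds. Sections 4 and 5 give the upper and lower bounds on the rate, Section 6 treats finite termination, and Section 7 concludes.

## 2 Basic definitions and preliminaries

Put

$$D=N-1,\qquad P=P_B,\qquad\mu=2(1-\beta)\in(0,2),\qquad\lambda=2\alpha\beta\in(0,2-\mu].$$

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on $N,\alpha,\beta,q$ and on a bound for the matrices involved. We write $a_n\asymp a_n'$ if $ca_n'\le a_n\le Ca_n'$ for all large $n$. The Euclidean norm of a vector is $|\cdot|$.

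Let $\mathbb T$ be the unit circle and $v(z)=(1,z,\dots,z^D)^T$. For $X\in\mathcal S^N$, define

$$f_X(z)=v(z)^*Xv(z)\qquad(z\in\mathbb T).$$

The coefficients of $f_X$ are the sums along the diagonals of $X$. Hence $\|f_X\|_\infty$ and $\|PX\|$ are equivalent seminorms, the mean of $f_X$ is $\operatorname{tr}X$, and $f_X(\bar z)=f_X(z)$.

We identify $a\in\mathbb R^N$ with the polynomial $a^Tv(z)$, and a matrix $G$ having $N$ columns with the vector polynomial $G(z)=Gv(z)$. For real $G$ we have $f_{G^TG}=|G(z)|^2$.

Two classical facts will be used (see [8]).

- *Fejér–Riesz.* A nonnegative even trigonometric polynomial of degree at most $k$ equals $|a(z)|^2$ for a real polynomial $a$ of degree at most $k$.
- *Carathéodory–Toeplitz.* Every matrix in $A\cap B$ equals $\int vv^*\,d\nu$ for a finite nonnegative measure $\nu$ on $\mathbb T$.

**The index.** Since $I_N\in B\cap\operatorname{int}A$, the normal cone to $A\cap B$ at $p$ is the sum of the two normal cones. So there is $Z\succeq0$ with $\langle p,Z\rangle=0$ and $PZ=\mu P(p-q)$. Define

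$$f=\mu f_{p-q},\qquad\mathcal G=\{Z\succeq0:f_Z=f\}.$$

Then $f\ge0$, the set $\mathcal G$ is nonempty and compact, and $\langle p,Z\rangle=\langle p,PZ\rangle=0$ for every $Z\in\mathcal G$.

Suppose $f\not\equiv0$. Let $\zeta_j$ be its distinct zeros on $\mathbb T$ and $2k_j$ their orders, so that $\sum_jk_j\le D$. Write $p=\int vv^*\,d\nu$. Then

$$\langle p,Z\rangle=\int f_Z\,d\nu\qquad(Z\in\mathcal S^N).\tag{4}$$

Taking $Z\in\mathcal G$ shows that $\nu$ is carried by the $\zeta_j$. The vectors $v(\zeta_j)$ are independent, so $\nu$ is unique, and hence invariant under conjugation. Put $\chi_j=1$ if $\nu(\{\zeta_j\})>0$, and $\chi_j=0$ otherwise. The *index* of $q$ is

$$m=m(q)=\max_jm_j,\qquad\text{where }m_j=k_j-\chi_j.$$

We set $m=0$ if $f$ has no zeros or vanishes identically. Every value $k\in\{0,\dots,D\}$ occurs: if $q=-aa^T$ with $a=(1+z)^k$, then $p=0$ and $m=k$.

For $f\not\equiv0$, let $h=\prod_j(z-\zeta_j)^{k_j}$, a real polynomial, and put

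$$U=\{a\in\mathbb R^N:h\text{ divides }a\},\qquad\mathcal W_*=\{W\in\mathcal S^N:\operatorname{ran}W\subset U,\ f_W=0\}.$$

**Lemma 2.1.** *Let $f\not\equiv0$. The affine hull of $\mathcal G$ is a translate of $\mathcal W_*$, and the relative interior of $\mathcal G$ consists of its elements with range $U$.*

*Proof.* If $G^TG\in\mathcal G$, then $|G|^2=f$, so the rows of $G$ lie in $U$. Thus every element of $\mathcal G$ has range in $U$.

The trigonometric polynomial $f/|h|^2$ is strictly positive and has degree at most $D-\deg h$. Subtracting a small constant and applying the Fejér–Riesz theorem gives

$$f=|ha|^2+\eta\sum_{i=0}^{D-\deg h}|z^ih|^2,\qquad\eta>0.$$

Hence some element of $\mathcal G$ is positive definite on $U$. Both assertions follow. ∎

**The iteration.** For $u\in\mathcal S^N$, put

$$y=P_A(u),\qquad Z=y-u,\qquad t=P\big((2-\mu)y-u+\mu q\big),\qquad g=y-t.$$

Then $Z\succeq0$ and $yZ=0$. With $u_n=x_n+q$, iteration (2) becomes

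$$u_{n+1}=F(u_n),\qquad F(u)=u-\lambda g.$$

A subscript $n$ marks the quantities belonging to $u_n$. In particular, $r(x_n)=\|(I-P)g_n\|$. Note that $F$, $p$ and $f$ depend on $q$ only through $Pq$.

Let $b=PZ-\mu P(p-q)$, so that $f_b=f_Z-f$, and let $M=I-P+P/\mu\succeq I/2$. The definitions give

$$b=t-p-(1-\mu)P(y-p),\qquad p+b/\mu=y-Mg.\tag{5}$$

We measure progress by

$$E(u)=\|y-p\|^2+\|t-p\|^2+\langle p,Z\rangle.$$

**Lemma 2.2.**

*(a) The map $F$ is nonexpansive. Consequently $\|g_n\|$ is nonincreasing.*

*(b) We have $\operatorname{Fix}F=p-\mathcal G$. If $u^*=p-Z^*$ with $Z^*\in\mathcal G$, then*

$$\mu\big(E(u)+\langle y,Z^*\rangle\big)\le2\langle g,u-u^*\rangle.\tag{6}$$

*(c) There is a function $V$ with $cE\le V\le CE$, where $c,C$ depend only on $\alpha,\beta$, such that*

$$V(F(u))\le V(u)-\tfrac\lambda4\|g\|^2.\tag{7}$$

*Proof.* For two points $u,u'$, denote differences by hats, as in $\hat y=y'-y$. Put

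$$\sigma=\langle y,Z'\rangle+\langle y',Z\rangle\ge0,\qquad\mathcal R=\sigma+\|\hat y\|^2+\|\hat t\|^2.$$

We have $\langle\hat y,\hat u\rangle=\|\hat y\|^2+\sigma$ and $\|\hat t\|^2=\langle\hat t,(2-\mu)\hat y-\hat u\rangle$. Therefore

$$2\langle\hat g,\hat u\rangle=(2-\mu)\|\hat g\|^2+2\sigma+\mu\big(\|\hat y\|^2+\|\hat t\|^2\big)\ge\lambda\|\hat g\|^2+\mu\mathcal R,\tag{8}$$

and so

$$\|F(u')-F(u)\|^2\le\|u'-u\|^2-\lambda\mu\mathcal R.\tag{9}$$

This proves (a).

At $u'=p-Z^*$ with $Z^*\in\mathcal G$ we have $y'=t'=p$. Thus $u'$ is fixed, and (8) gives (6). Conversely, if $g=0$, then (6) gives $y=t=p$. By (5), $b=0$, so $u\in p-\mathcal G$. This proves (b).

For (c), let $\Phi(u)=\langle p,Z\rangle+\|b\|^2/(2\mu)$ and take $u'=F(u)$. Then $\hat Z=\hat y+\lambda g$ and $\langle y,\hat Z\rangle\le\sigma$. By (5),

$$\begin{aligned}\Phi(u')-\Phi(u)&=\langle y-Mg,\hat Z\rangle+\frac{\|\hat b\|^2}{2\mu}\\&\le-\frac\lambda2\|g\|^2+C\|g\|\|\hat y\|+C\mathcal R\le-\frac\lambda4\|g\|^2+C\mathcal R.\end{aligned}$$

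Inequality (9) gives $\mu\mathcal R\le\lambda(\|g\|^2-\|g'\|^2)$. Hence $V=\Phi+\Lambda\|g\|^2$ satisfies (7) for a sufficiently large $\Lambda=\Lambda(\alpha,\beta)$. Finally, (5) shows that $\|b\|^2+\|g\|^2$ is comparable to $\|y-p\|^2+\|t-p\|^2$. ∎

**Remark 2.1.** The idea of adding a squared step to an objective to make it monotone appears in [5].

**Remark 2.2.** If $\alpha=1$, $\beta=1/2$ and $x_0=0$, induction gives $Pu_n=Pq$ and $u_{n+1}=Py_n+(u_n-y_n)$. This is Dykstra's algorithm. In this case $\{u_n\}$ is also the sequence of alternating projections between $-A$ and $q+B^\perp$.

## 3 Error bound result

This section estimates the distance from a matrix $Z\succeq0$ to $\mathcal G$ in terms of

$$\varepsilon(Z)=\|f_Z-f\|_\infty+\langle p,Z\rangle^{1/2}.$$

We also locate the directions in which this distance can be largest. For $m\ge1$, let $J=\{j:m_j=m\}$, and let $U_1\supset U$ consist of the $a\in\mathbb R^N$ divisible by $h/\prod_{j\in J}(z-\zeta_j)$. Define

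$$\Sigma=\operatorname{span}\{aa'^T+a'a^T:a\in U,\ a'\in U_1\},\qquad\mathcal W=\{W\in\Sigma:f_W=0\}\supset\mathcal W_*.$$

We need the following theorem of Ostrowski.

**Proposition 3.1** [12, Appendix A]. *Suppose two monic polynomials of degree $k$ have coefficients bounded by $R$ and differing by at most $\varepsilon$. Then their roots, counted with multiplicity, can be paired at distances at most $C(k,R)\varepsilon^{1/k}$.*

Our first theorem contains a bound uniform in $q$ and a sharper bound for each fixed $q$.

**Theorem 3.1.** *Let $Z\succeq0$.*

*(i) With $\varepsilon=\|f_Z-f\|_\infty$ and a constant depending only on $N$,*

$$\operatorname{dist}(Z,\mathcal G)\le C\big(\varepsilon+\|f\|_\infty^{1-1/(2D)}\varepsilon^{1/(2D)}\big).$$

*(ii) Fix $q$ and let $Z$ range over a bounded set. If $m=0$, then $\operatorname{dist}(Z,\mathcal G)\le C\varepsilon(Z)$. If $m\ge1$, then, with $\Delta=\varepsilon(Z)^{1/(2m)}$,*

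$$\operatorname{dist}(Z,\mathcal G)\le C\Delta,\qquad\operatorname{dist}(Z,\mathcal G+\mathcal W)\le C\Delta^{1+1/m}.$$

*Proof.* Write $Z=G^TG$ with $G$ real.

(i) For $X\succeq0$ we have $\|X\|\le\operatorname{tr}X\le\|f_X\|_\infty$. This settles the case $\varepsilon\ge\|f\|_\infty/2$. By scaling, we may therefore assume that $\|f\|_\infty=f(z_0)=1$ and $\varepsilon<1/2$. Put

$$z(s)=z_0\frac{s-\mathrm i}{s+\mathrm i},\qquad\check G(s)=(s+\mathrm i)^DG(z(s)).$$

This substitution is a linear automorphism of the complex polynomials of degree at most $D$. It and its inverse are bounded uniformly in $z_0\in\mathbb T$.

For real $s$, the functions $\phi(s)=(1+s^2)^Df(z(s))$ and $\psi(s)=|\check G(s)|^2$ are nonnegative polynomials of degree $2D$, and $\phi$ is monic. Their coefficients are bounded and differ by $O(\varepsilon)$, because the same holds for their values on $[-1,1]$. The leading coefficient of $\psi$ is $f_Z(z_0)\ge1/2$.

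We claim that

$$\check G(s)=\prod_{l=1}^D\Big((s-\omega_l)Q_l+(s-\bar\omega_l)(I-Q_l)\Big)\,\xi,\tag{10}$$

where $\operatorname{Im}\omega_l\ge0$, the $Q_l$ are orthogonal projections, and $\xi$ is a constant vector. Indeed, $\psi(s)=\check G(\bar s)^*\check G(s)$ for complex $s$. At a root $\omega$ with $\operatorname{Im}\omega\ge0$, the vectors $\check G(\omega)$ and $\check G(\bar\omega)$ are therefore orthogonal. Let $Q$ project onto the span of $\check G(\bar\omega)$. Then $Q\check G$ vanishes at $\omega$ and $(I-Q)\check G$ vanishes at $\bar\omega$. This splits off one factor and lowers the degree by one, so induction gives (10).

For real $s$, the $l$th factor is $|s-\omega_l|$ times a unitary matrix. Hence $\psi=|\xi|^2\prod_l|s-\omega_l|^2$. Write also $\phi=\prod_l|s-\omega_l'|^2$ with $\operatorname{Im}\omega_l'\ge0$.

Proposition 3.1 pairs the $2D$ roots of $\psi$ with those of $\phi$. Grouping the roots in conjugate pairs gives a 2-regular bipartite multigraph, which has a perfect matching. Since $|\omega-\omega'|\le|\omega-\bar\omega'|$ in the closed upper half-plane, we can relabel so that $|\omega_l-\omega_l'|\le C\varepsilon^{1/(2D)}$.

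In (10), replace each $\omega_l$ by $\omega_l'$ and $\xi$ by $\xi/|\xi|$, and undo the substitution. We obtain a complex matrix $G'$ with $|G'(z)|^2=f(z)$ and $\|G'-G\|\le C\varepsilon^{1/(2D)}$. Because $f(\bar z)=f(z)$, the entrywise real part of $G'^*G'$ belongs to $\mathcal G$. This proves (i).

(ii) The case $f\equiv0$ follows from (i). Otherwise we may assume $0<\varepsilon=\varepsilon(Z)\le1$. We first show that

$$|G^{(i)}(\zeta_j)|\le\begin{cases}C\varepsilon,&0\le i<\chi_j,\\C\varepsilon^{(k_j-i)/(2m_j)},&\chi_j\le i<k_j.\end{cases}\tag{11}$$

If $\chi_j=0$, put $G_1=G$. If $\chi_j=1$, then (4) gives $|G(\zeta_j)|\le C\varepsilon$, and we write $G=G(\zeta_j)+(z-\zeta_j)G_1$. In both cases,

$$|z-\zeta_j|^{2\chi_j}|G_1|^2-f=O(\varepsilon)\quad\text{on }\mathbb T.$$

Multiplication by $|z-\zeta_j|^2$ is an injective linear map on trigonometric polynomials of bounded degree. We may therefore divide by this factor at the cost of a constant, and obtain

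$$|G_1(z)|^2\le C|z-\zeta_j|^{2m_j}+C\varepsilon\qquad(z\in\mathbb T).$$

If $m_j\ge1$, put $\eta=\varepsilon^{1/(2m_j)}$. Then $|G_1|\le C\eta^{m_j}$ at the points $\zeta_je^{\mathrm il\eta/N}$, $0\le l\le D$. Lagrange interpolation at these points gives $|G_1^{(i)}(\zeta_j)|\le C\eta^{m_j-i}$. This proves (11).

Set $\Delta=\varepsilon$ when $m=0$. The space $U$ is the common kernel of the functionals $a\mapsto a^{(i)}(\zeta_j)$ with $i<k_j$. By (11), the rows of $G$ are within $C\Delta$ of $U$. Projecting them onto $U$ gives $\tilde Z\succeq0$ with range in $U$ and $\|\tilde Z-Z\|\le C\Delta$.

Fix $Z^\circ\in\mathcal G$ with range $U$. The linear equation $f_W=f-f_{\tilde Z}$ has the symmetric solution $Z^\circ-\tilde Z$, whose range is in $U$. So it has such a solution with $\|W\|\le C\Delta$. For a sufficiently large constant $C'$, we have $W+C'\Delta Z^\circ\succeq0$. Hence

$$\frac{\tilde Z+W+C'\Delta Z^\circ}{1+C'\Delta}\in\mathcal G,$$

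and $\operatorname{dist}(Z,\mathcal G)\le C\Delta$.

Now let $m\ge1$. Except when $j\in J$ and $i=k_j-1$, the right side of (11) is $O(\Delta^{1+1/m})$. Indeed, $2\ge1+1/m$, and $m/m_j\ge1+1/m$ when $1\le m_j<m$. Thus the rows of $G$ are within $C\Delta^{1+1/m}$ of $U_1$.

Split the rows orthogonally along $U$, $U_1\cap U^\perp$ and $U_1^\perp$. The three parts have sizes $O(1)$, $O(\Delta)$ and $O(\Delta^{1+1/m})$. Expanding $G^TG$ gives $X\in\Sigma$ with $\|Z-X\|\le C\Delta^{1+1/m}$. Then $X-Z^\circ\in\Sigma$ and $\|f_{X-Z^\circ}\|_\infty\le C\Delta^{1+1/m}$. Therefore $X-Z^\circ$ is within $C\Delta^{1+1/m}$ of the kernel $\mathcal W$. ∎

**Remark 3.1.** Formula (10) is a vector version of the Blaschke–Potapov factorization [13]. Sturm's theorem [14] guarantees the exponent $2^{-D}$ for a general linear matrix inequality of size $N$. The Toeplitz structure raises it to $1/(2D)$. Lemma 5.1 below shows that the exponent $1/(2m)$ is sharp for every input with $m\ge1$.

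## 4 Convergence rate result

We now combine Theorem 3.1 with Lemma 2.2. The passage from an error bound to a rate follows the usual Łojasiewicz argument; see [3]. For $k\ge1$, write

$$\kappa_k=\frac1{4k-2},\qquad\text{so that}\qquad4k\kappa_k=1+2\kappa_k.$$

When $m\ge1$, let $L$ be the affine space $p-\mathcal G+\mathcal W$.

**Theorem 4.1.** *Let $\{x_n\}$ and $\{y_n\}$ be generated by (2), and let $n\ge1$.*

*(i) If $\|q\|,\|x_0\|\le R$, then, with $C=C(N,\alpha,\beta)$,*

$$\|y_n-p\|\le CR\,n^{-1/2-\kappa_D},\qquad r(x_n)\le\|g_n\|\le CR\,n^{-1-\kappa_D}.$$

*(ii) If $m(q)=0$, then $\|y_n-p\|+r(x_n)\le Ce^{-cn}$.*

*(iii) If $m=m(q)\ge1$ and $\kappa=\kappa_m$, then, uniformly for bounded $x_0$,*

$$\|y_n-p\|^2\le E(u_n)\le Cn^{-1-2\kappa},\qquad r(x_n)\le\|g_n\|\le Cn^{-1-\kappa},$$

$$\operatorname{dist}(u_n,\operatorname{Fix}F)\le Cn^{-\kappa},\qquad\operatorname{dist}(u_n,L)\le Cn^{-\kappa-\kappa/m}.$$

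*Proof.* The iteration is positively homogeneous in $(q,x_0)$, so in (i) we may take $R=1$. Then $p$, $f$ and $\mathcal G$ are bounded in terms of $N$. In all three cases, nonexpansiveness keeps $\{u_n\}$ in a bounded set.

By (5), $\varepsilon(Z)^2\le CE(u)$. Moreover, $\operatorname{dist}(u,\operatorname{Fix}F)\le\|y-p\|+\operatorname{dist}(Z,\mathcal G)$. Theorem 3.1 therefore gives

$$\operatorname{dist}(u_n,\operatorname{Fix}F)\le CE(u_n)^{1/(4k)},\tag{12}$$

with $k=D$, $k=1/2$ and $k=m$ in the respective cases. In case (i), the constant is independent of $q$.

Write $V_n=V(u_n)$. By (6) and (12), $\|g_n\|\ge cV_n^{1-1/(4k)}$. Thus (7) gives

$$V_{n+1}\le V_n-cV_n^{1+s},\qquad s=1-\frac1{2k}.$$

For $k=1/2$ this proves (ii). For $k\ge1$, convexity of $x\mapsto x^{-s}$ gives $V_{n+1}^{-s}\ge V_n^{-s}+cs$ whenever $V_{n+1}>0$. Hence $V_n\le Cn^{-1/s}=Cn^{-1-2\kappa_k}$.

Since $\|g_n\|$ is nonincreasing, (7) also gives

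$$\frac n2\|g_n\|^2\le\sum_{j=\lceil n/2\rceil}^n\|g_j\|^2\le CV_{\lceil n/2\rceil}.$$

This proves (i) and the first line of (iii). The second line follows from (12) and the last estimate of Theorem 3.1(ii). ∎

## 5 Lower bound result

In this section $m=m(q)\ge1$ and $\kappa=\kappa_m$. Let $\mathcal W_0=\mathcal W\cap\mathcal W_*^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal W_0$. For $j\in J$, the function

$$\varphi_j(z)=\frac{z+\zeta_j}{z-\zeta_j}$$

is purely imaginary on $\mathbb T\setminus\{\zeta_j\}$. The real polynomial $a=h\sum_{j\in J}\varphi_j$ lies in $U_1\setminus U$, and $ha^T+ah^T\in\mathcal W\setminus\mathcal W_*$. Thus $\mathcal W_0\ne\{0\}$.

The following construction produces approximate multipliers in every direction of $\mathcal W_0$.

**Lemma 5.1.** *Let $Z^\circ$ lie in the relative interior of $\mathcal G$. There are $\rho,C>0$ with the following property. Let $Z^*\in Z^\circ+\mathcal W_*$ and $W\in\mathcal W_0$ satisfy $\|Z^*-Z^\circ\|\le\rho$ and $\delta=\|W\|\le\rho$. Then there is $Z'\succeq0$ with*

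$$\langle p,Z'\rangle=0,\qquad\|Z'-Z^*-W\|\le C\delta^2,\qquad\|f_{Z'}-f\|_\infty\le C\delta^{2m}.$$

*Proof.* By Lemma 2.1, the elements of $Z^\circ+\mathcal W_*$ near $Z^\circ$ belong to $\mathcal G$ and are uniformly positive definite on $U$. On these matrices the square root is Lipschitz. Put $G=(Z^*)^{1/2}$. Since $W\in\Sigma$ and $G$ is boundedly invertible on $U$, we can write

$$W=G^T\Gamma+\Gamma^TG,$$

where the rows of $\Gamma$ lie in $U_1$ and $\|\Gamma\|\le C\delta$. The condition $f_W=0$ says that $\operatorname{Re}\big(G(z)^*\Gamma(z)\big)=0$ on $\mathbb T$.

For $j\in J$, define vectors $e_j$ and $\xi_j$ by the expansions at $\zeta_j$

$$(z-\zeta_j)^{-k_j}G(z)=e_j+O(z-\zeta_j),\qquad(z-\zeta_j)^{-k_j}\Gamma(z)=\varphi_j(z)\xi_j+O(1).$$

The number $|e_j|>0$ is determined by $f$, and $|\xi_j|\le C\delta$. The condition on $\Gamma$ shows that $\operatorname{Re}(\varphi_j(z)e_j^*\xi_j)$ stays bounded as $z\to\zeta_j$ on $\mathbb T$. Hence $e_j^*\xi_j$ is real, and

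$$H_j=\frac{\xi_je_j^*+e_j\xi_j^*}{|e_j|^2}-\frac{(e_j^*\xi_j)\,e_je_j^*}{|e_j|^4}$$

is Hermitian, with $H_je_j=\xi_j$ and $\|H_j\|\le C\delta$.

Set $K(z)=\sum_{j\in J}\varphi_j(z)H_j$. This matrix function is skew-Hermitian on $\mathbb T$ away from its poles, and it is bounded at infinity. It has real coefficients, because conjugate zeros give conjugate matrices $H_j$.

Suppose the rows of $Y$ lie in $U$ and $0\le i\le m$. Since $m\le k_j$ for $j\in J$, the function $K(z)^iY(z)$ is a real vector polynomial of degree at most $D$. We denote it by $K^iY$. By multilinearity, its norm is at most $C\delta^i\|Y\|$.

Because $H_je_j=\xi_j$, the rows of $\Gamma_0=\Gamma-KG$ lie in $U$. Also $\operatorname{Re}(G(z)^*\Gamma_0(z))=0$ on $\mathbb T$. Therefore

$$W_*=G^T\Gamma_0+\Gamma_0^TG\in\mathcal W_*,\qquad\|W_*\|\le C\delta.$$

For small $\rho$, the matrix $\tilde G=(Z^*+W_*)^{1/2}$ has rows in $U$ and satisfies $|\tilde G(z)|^2=f(z)$ and $\tilde G=G+O(\delta)$.

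Next, choose a real polynomial $\pi$ of degree $m$ such that

$$\pi(0)=\pi'(0)=1,\qquad|\pi(\mathrm is)|^2=1+c_ms^{2m}\quad(s\in\mathbb R).$$

This is a rescaled Butterworth polynomial [4]. To construct it, take $\prod_\omega(1-s/\omega)$ over the $m$ roots of $1+(-s^2)^m$ in the left half-plane. Its derivative at $0$ is positive, so the variable can be rescaled to make the derivative $1$.

Put $G'=\pi(K)\tilde G$ and $Z'=G'^TG'$. Since $K(z)$ is skew-Hermitian,

$$f_{Z'}=|\tilde G|^2+c_m|K^m\tilde G|^2=f+O(\delta^{2m}).$$

Since $G'=\tilde G+KG+O(\delta^2)$,

$$Z'=Z^*+W_*+G^T(KG)+(KG)^TG+O(\delta^2)=Z^*+W+O(\delta^2).$$

Finally, $G'$ vanishes at $\zeta_j$ to order at least $k_j-m=\chi_j$ if $j\in J$, and at least $k_j$ otherwise. It thus vanishes at every atom of $\nu$, and (4) gives $\langle p,Z'\rangle=0$. ∎

We can now show that the rates of Theorem 4.1(iii) for the error and the residual are exact for every input with $m\ge1$.

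**Theorem 5.1.** *Let $m(q)\ge1$, and let $u^\circ$ lie in the relative interior of $\operatorname{Fix}F$. For each $\theta\in(0,1]$ there is $\varepsilon_0>0$ with the following property. If $u_0=x_0+q$ satisfies*

$$0<\|u_0-u^\circ\|<\varepsilon_0,\qquad\|\Pi(u_0-u^\circ)\|\ge\theta\|u_0-u^\circ\|,$$

*then*

$$\operatorname{dist}(u_n,\operatorname{Fix}F)\asymp n^{-\kappa},\qquad\|y_n-p\|\asymp n^{-1/2-\kappa},\qquad r(x_n)\asymp n^{-1-\kappa}.\tag{13}$$

*In particular, (13) holds on an open set of points $u_0$ that has Lebesgue density one at $u^\circ$.*

*Proof.* Write $u^\circ=p-Z^\circ$, and take $\rho$ from Lemma 5.1. Then $L=u^\circ+\mathcal W$. Put $\delta(u)=\|\Pi(u-u^\circ)\|$. This function is 1-Lipschitz and vanishes on $\operatorname{Fix}F$. Orbits that start within distance $\rho$ of $u^\circ$ stay there, and we consider only these.

*Step 1: points near $L$ move slowly.* Let $\|u-u^\circ\|\le\rho$. Its projection onto $L$ has the form $p-Z^*-W$, with $Z^*,W$ as in Lemma 5.1 and $\|W\|=\delta(u)$. Let $u'=p-Z'$. Then

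$$\|u-u'\|\le\operatorname{dist}(u,L)+C\delta(u)^2.$$

We have $P_A(u')=p$, so (5) gives $E(u')\le C\delta(u)^{4m}$. By (7) and the Cauchy–Schwarz inequality, $\|F^l(u')-u'\|\le C\sqrt l\,\delta(u)^{2m}$. Nonexpansiveness now yields, for every $l\ge0$,

$$\|F^l(u)-u\|\le2\operatorname{dist}(u,L)+C_0\big(\delta(u)^2+\sqrt l\,\delta(u)^{2m}\big).\tag{14}$$

*Step 2: a slow orbit stays slow.* Put $s_n=n^\kappa\delta(u_n)$. Apply (14) at $u_n$, and use Theorem 4.1(iii) and $(2m-1)\kappa=1/2$. With a constant $C_1$ independent of the orbit, we obtain

$$n^\kappa\delta(u_{n+l})\ge s_n-C_1\big(s_n^{2m}+n^{-\kappa/m}\big)\qquad(0\le l\le n).\tag{15}$$

After enlarging $C_1$, the bound on $\|g_n\|$ also gives $s_{n+1}\ge s_n-C_1/n$.

Let $\eta=1-2^{-\kappa}<1/2$. Fix $c_0>0$ so small that

$$C_1(2c_0)^{2m}\le\eta c_0/2,\qquad C_0(4c_0/\theta^2)^{2m}\le c_0/2.$$

Then choose $n_0$ with $C_1n_0^{-\kappa/m}\le\eta c_0/2$ and $C_1/n_0\le c_0$.

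Suppose $n\ge n_0$ and $s_n\ge c_0$. If $s_n\ge2c_0$, then $s_{n+1}\ge c_0$. Otherwise (15) gives

$$s_{n+l}\ge(1+l/n)^\kappa(1-\eta)c_0\qquad(0\le l\le n).$$

All these terms are at least $c_0/2$, and $s_{2n}\ge c_0$. Repeating the argument shows that $s_j\ge c_0/2$ for every $j\ge n$.

*Step 3: the orbit becomes slow.* Let $\varepsilon=\|u_0-u^\circ\|\le\theta\rho$, and define

$$w=u^\circ+\frac\varepsilon\theta\,\frac{\Pi(u_0-u^\circ)}{\|\Pi(u_0-u^\circ)\|}\in L.$$

The hypothesis gives $\|u_0-w\|^2\le\varepsilon^2(\theta^{-2}-1)$, so $\|u_0-w\|\le\varepsilon/\theta-\theta\varepsilon/2$. Also $\|u_n-w\|\le\|u_0-w\|+\|F^n(w)-w\|$. Applying (14) at $w$, we find

$$\delta(u_n)\ge\frac\varepsilon\theta-\|u_n-w\|\ge\frac{\theta\varepsilon}2-C_0\big((\varepsilon/\theta)^2+\sqrt n\,(\varepsilon/\theta)^{2m}\big).$$

Take $n=\lceil(4c_0/(\theta\varepsilon))^{1/\kappa}\rceil$. As $\varepsilon\to0$, we have $n\to\infty$ and $n^\kappa\varepsilon\to4c_0/\theta$. Hence

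$$s_n\ge2c_0-C_0(4c_0/\theta^2)^{2m}-o(1)\ge c_0$$

for small $\varepsilon$. Step 2 and Theorem 4.1 now give

$$\delta(u_n)\asymp\operatorname{dist}(u_n,\operatorname{Fix}F)\asymp n^{-\kappa}.\tag{16}$$

*Step 4: the error and the residual.* By (12), (16) and Theorem 4.1,

$$E(u_n)\asymp n^{-1-2\kappa},\qquad\|g_n\|^2=o(E(u_n)).$$

Since $y_nZ_n=0$, we have $pZ_np=(y_n-p)Z_n(y_n-p)$. Together with $p\preceq Cp^2$, this gives $\langle p,Z_n\rangle\le C\|y_n-p\|^2$. Thus $E(u_n)\le C(\|y_n-p\|^2+\|g_n\|^2)$, which proves the estimate for the error.

Let $u^*$ be the fixed point nearest to $u_n$. Then $P(u_n-u^*)=P(y_n-p)-b_n$ has norm at most $C\sqrt{E(u_n)}$. Splitting the inner product in (6) along $B^\perp$ and $B$ gives

$$\mu E(u_n)\le2r(x_n)\operatorname{dist}(u_n,\operatorname{Fix}F)+C\|g_n\|\sqrt{E(u_n)}.$$

The last term is $o(E(u_n))$, so $r(x_n)\ge cn^{-1-\kappa}$ for large $n$. This proves (13).

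Finally, $\Pi\ne0$, so the proportion of unit vectors $X$ with $\|\Pi X\|\le\theta$ tends to zero with $\theta$. The density statement follows. ∎

**Corollary 5.1.** *Let*

$$q_{ij}=-\binom Di\binom Dj\big(1+\varepsilon(i+j-D)\big)\qquad(0\le i,j\le D),$$

*where $\varepsilon\ne0$ is sufficiently small, and let $x_0=(1-2\beta)q$. Then (13) holds with $\kappa=1/(4N-6)$. Consequently (3) holds. For Dykstra's algorithm, (3) holds with $x_0=0$ and the supremum taken over $q$ alone.*

*Proof.* Let $h=(1+z)^D$ and $a=\frac D2(z-1)(1+z)^{D-1}$, and put $W=ha^T+ah^T$. Then $q=-hh^T-\varepsilon W$ and $f_W=0$. In particular, $F$ does not depend on $\varepsilon$.

For $X\in A\cap B$ we have $\langle q,X\rangle=-h^TXh\le0$, so $p=0$. Hence $f=\mu|1+z|^{2D}$, $m=D$, $\mathcal G=\{\mu hh^T\}$ and $0\ne W\in\mathcal W_0$. Since $u_0=\mu q=u^\circ-\mu\varepsilon W$, Theorem 5.1 applies with $\theta=1$.

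Scaling this example gives the lower bounds in (3), and Theorem 4.1(i) gives the upper bounds. When $\beta=1/2$, the starting point is $x_0=0$. ∎

**Remark 5.1.** By (3), guaranteeing $\|y_n-p\|\le\varepsilon$ for all $\|q\|,\|x_0\|\le1$ takes $\Theta(\varepsilon^{-2+1/(N-1)})$ iterations. By continuity, the suprema in (3) are unchanged if $q$ is restricted to a dense set. Linear convergence for generic inputs [16] therefore does not improve this count.

**Remark 5.2.** In the setting of Remark 2.2, the case $N=3$ of Corollary 5.1 gives the rate $n^{-1/6}$ for $\{u_n\}$ found in [11]. For $N\ge4$, the exact exponent $1/(4N-6)$ is larger than the general guarantee $1/(2^N-2)$ of [6].

## 6 Finite termination result

We turn to the shifted scheme of [10, Section 5], in which the cone is the second set. That scheme is stated for $q=0$; we retain $q$ so that it applies to (1). For $\gamma\in(0,1]$, consider

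$$\tilde x_{n+1}=T_{B-q,\,A+\gamma I_N-q,\,\alpha,\beta}(\tilde x_n),\qquad w_n=P_B(\tilde x_n+q).\tag{17}$$

As in [10], termination means that all later $w_n$ lie in $B\cap\operatorname{int}A$. Let $\tau(\gamma)$ be the least $n$ such that $w_l$ is positive definite for all $l\ge n$ and all $\|q\|,\|\tilde x_0\|\le1$.

**Theorem 6.1.** *Let $N\ge3$. There are $c,C>0$, depending only on $N,\alpha,\beta$, such that for all sufficiently small $\gamma$,*

$$c\,\gamma^{-1+\frac1{4N-9}}\le\tau(\gamma)\le C\,\gamma^{-1+\frac1{4N-5}}.$$

*The upper bound also holds for $N=2$.*

*Proof.* Write the input of (17) as $q+\gamma I_N$. Since $I_N\in B$, the recursion becomes

$$\tilde x_{n+1}=(1-\alpha)\tilde x_n+\alpha R_AR_B\tilde x_n,$$

where $R_A=2\beta P_{A-q}-I$ and $R_B=2\beta P_{B-q}-I$. Its output is $w_n=w_n'+\gamma I_N$, where $w_n'=P(\tilde x_n+q)$.

The map $R_B$ is affine, so $x_n=R_B\tilde x_n$ satisfies (2). In the notation of Section 2,

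$$w_{n+1}'=(1-\alpha)w_n'+\alpha t_n.\tag{18}$$

Using $\|y_{n+1}-y_n\|\le\lambda\|g_n\|$, we obtain

$$\|w_{n+1}'-y_{n+1}\|\le(1-\alpha)\|w_n'-y_n\|+(\alpha+\lambda)\|g_n\|.\tag{19}$$

Theorem 4.1(i) now gives $\|w_n'-y_n\|\le Cn^{-1-\kappa_D}$, uniformly over the data. Since $y_n\succeq0$, the matrix $w_n$ is positive definite as soon as this bound is less than $\gamma$. This proves the upper bound.

For the lower bound, let $m=N-2$ and $\kappa=\kappa_m$. Put

$$a_i=(1+z)^{m+1-i}(1-z)^i\quad(i=0,1,2),\qquad Z^\circ=a_0a_0^T+a_1a_1^T,\qquad q=-Z^\circ/\mu.$$

Then $p=0$ and $f=4|1+z|^{2m}$, so the index is $m$. Moreover, $U=\operatorname{span}\{a_0,a_1\}$ and $U_1=\operatorname{span}\{a_0,a_1,a_2\}$. By Lemma 2.1, $u^\circ=-Z^\circ$ lies in the relative interior of $\operatorname{Fix}F$. Since $(1-z)/(1+z)$ is imaginary on $\mathbb T$, the matrix

$$W=a_0a_2^T+a_2a_0^T+2a_1a_1^T$$

satisfies $f_W=0$.

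Let $\Omega$ reverse the order of the coordinates, so that $\Omega a_i=(-1)^ia_i$. The isometry $X\mapsto\Omega X\Omega$ preserves $A$ and $L$, and it fixes $u^\circ$ and every element of $B$. Hence it commutes with $F$.

The invariant elements of $\Sigma$ are spanned by $a_0a_0^T$, $a_1a_1^T$ and $W$. As $|a_0(z)|^2$ and $|a_1(z)|^2$ are linearly independent, the invariant elements of $\mathcal W$ are the multiples of $W$. For the same reason, $\mathcal W_*$ is spanned by $a_0a_1^T+a_1a_0^T$. This matrix changes sign under the isometry, so it is orthogonal to $W$. Thus $W\in\mathcal W_0$.

Take $\tilde x_0=R_A(u^\circ-q)-\varepsilon W$ with $\varepsilon>0$ small. Since $PW=0$, this gives $u_0=u^\circ+\varepsilon W$. Every $u_n$ is invariant, and so is its projection onto $L$. By Theorem 4.1(iii) and (16),

$$u_n=u^\circ+\eta_nW+o(n^{-\kappa}),\qquad|\eta_n|\asymp n^{-\kappa}.$$

Choose an integer $\ell\ge2$ such that $|\eta_{\ell n}|\le|\eta_n|/2$ for all large $n$.

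For $a\in\{a_0,a_1\}$, inequality (6) gives

$$0\le a^Ty_ja\le\langle y_j,Z^\circ\rangle\le C\|g_j\|\|u_j-u^\circ\|=O(j^{-1-2\kappa}).$$

By (19) and Theorem 4.1(iii), $\|w_j'\|=O(j^{-1/2-\kappa})$. By (18),

$$w_j'=y_j-\frac{u_j-u_{j+1}}\lambda+\frac{w_j'-w_{j+1}'}\alpha.$$

Summing this identity, we find

$$\sum_{j=n}^{\ell n-1}a^Tw_j'a=-\frac{\eta_n-\eta_{\ell n}}\lambda\,a^TWa+o(n^{-\kappa}).\tag{20}$$

The coefficient vector $a_1$ is orthogonal to $a_0$ and $a_2$, and $\operatorname{tr}W=0$ gives $a_0^Ta_2=-a_1^Ta_1$. Therefore $a_1^TWa_1>0$ and $a_0^TWa_0<0$. For one of these two vectors, the sum (20) is at most $-cn^{-\kappa}$. So for every large $n$ there is $j\ge n$ such that $w_j'$ has an eigenvalue at most $-cn^{-1-\kappa}$.

Scale the example so that $\|q\|\le1/2$ and $\|\tilde x_0\|\le1$. For small $\gamma$, the input $q+\gamma I_N$ has norm at most $1$. Hence $\tau(\gamma)>n$ whenever $n$ is large and $cn^{-1-\kappa}\ge\gamma$. Since $1/(1+\kappa)=1-1/(4N-9)$, the lower bound follows. ∎

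**Remark 6.1.** For $\alpha<1$, the residual estimate used in [10] gives $\tau(\gamma)=O(\gamma^{-2})$. Theorem 6.1 shows that $1$ is the smallest exponent $s$ for which $\tau(\gamma)=O(\gamma^{-s})$ holds for every $N$.

## 7 Conclusion

For the nearest positive semidefinite Toeplitz matrix, the index $m(q)$ determines the slowest order of convergence of the AAMR method for each input. Changing the fixed parameters $\alpha,\beta$ does not change the exponents. The worst-case residual has order exactly $n^{-1-1/(4N-6)}$, and Dykstra's algorithm attains it from its standard starting point on an explicit matrix.

Two points remain unsettled. For fixed $N$, the exponents in Theorem 6.1 do not coincide. For $\beta\ne1/2$, our lower bounds use suitably chosen starting points, and we have not determined the worst case under the restriction $x_0=0$.
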